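# A GLOBAL MORSE LEMMA FOR PROGRAMS WHOSE LINEAR PERTURBATIONS ALL HAVE ONE STATIONARY SOLUTION: TAME DATA, OR INDEX AND COINDEX OTHER THAN TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X$ be a closed $d$-dimensional $C^2$ submanifold of $R^n$, and let $u$ have a locally Lipschitz gradient. Suppose that for every $c\in R^n$ the program

$$\text{P}(c)\qquad \text{minimize } u(x)-c^Tx \quad\text{subject to } x\in X$$

has exactly one stationary solution. These solutions have a common index $k$. Assume either that $\min\{k,d-k\}\ne2$ or that the data are tame (semialgebraic, or more generally definable in an o-minimal structure). We prove that a homeomorphism of $R^d$ onto the whole of $X$ transforms $u$ into a constant plus a nondegenerate quadratic form of index $k$. The stationary solution may be degenerate, and no dimension is excluded. If moreover the data are $C^\infty$, the stationary solution is nondegenerate and $d\neq5$, the transformation can be chosen to be a diffeomorphism. Under the corresponding restriction, the topological normal form holds for the augmented Lagrangian of any $C^2$ program with equality and inequality constraints whose Kojima map is bijective.

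AMS Subject Classification: 90C31, 58E05, 57R70

Key Words: Nonlinear program, Strong stability, Morse lemma, Saddle point, Open collar

## SIGNIFICANCE AND EXPLANATION

Stability theory describes an optimization model near one solution and for small changes of the data. Some models keep exactly one stationary solution however much their cost vector is changed. When that solution is a minimum, convexity explains this. When it is a saddle point, as for a Lagrangian, the function need not be convex in some variables and concave in the others. We show that it becomes so after one nonlinear change of variables on the entire space. This is proved for all polynomial models, and for general models unless the smaller of the numbers of ascending and descending directions is two.

## 1. INTRODUCTION.

We write $\|\cdot\|$ for the Euclidean norm and $B_r$ for the closed ball of radius $r$ about the origin. A function is $C^{1,1}$ if its gradient is locally Lipschitz. Throughout, $u:R^n\to R$ is $C^{1,1}$, and $X$ is a $C^2$ submanifold without boundary, of dimension $d\ge1$, which is a closed subset of $R^n$. Thus $X$ may be $R^n$, or the solution set of $C^2$ equations with independent gradients. A stationary solution of P$(c)$ is a critical point of $u(x)-c^Tx$ on $X$. Our basic assumption is:

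**Condition 1.1.** For every $c\in R^n$, P$(c)$ has exactly one stationary solution $x(c)$.

We will see that $x(c)$ is then nondegenerate for almost every $c$, always with the same number $k$ of negative Hessian eigenvalues. We call $k$ the index and $d-k$ the coindex. The simplest example is

$$Q_k(y,z)=-\|y\|^2+\|z\|^2,\qquad (y,z)\in R^k\times R^{d-k}.$$

Another, in polar coordinates in the plane, is $r^2\cos(2\theta+\varepsilon\log r)$ with small $\varepsilon>0$. It changes sign infinitely often on every ray from the origin.

We ask whether Condition 1.1 yields a homeomorphism $h:R^d\to X$ such that

$$u(h(y,z))=u(x(0))+Q_k(y,z)\qquad\text{for all }(y,z)\in R^d. \tag{1-1}$$

Uniqueness for $c=0$ alone does not. The only critical point of $x_1^2+x_2^2(1+x_1)^3$ is a nondegenerate local minimum, yet this function is unbounded below.

The data are called *tame* if $X$ and $u|X$ are definable in an o-minimal structure on the real field (van den Dries [4]). Semialgebraic data are tame.

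**Condition 1.2.** Either $\min\{k,d-k\}\ne2$, or the data are tame.

Our main result, Theorem 6.2, states that Conditions 1.1 and 1.2 imply (1-1). In particular, they determine $X$ and all level sets of $u$ up to homeomorphism. If in addition the data are $C^\infty$, $x(0)$ is nondegenerate and $d\ne5$, then $h$ can be taken to be a diffeomorphism. We do not know whether Condition 1.2 can be dropped.

Section 2 collects known results. In Section 3 we show that adding a convex function with positive definite Hessian to $u$ cannot create a nondegenerate critical point of index greater than $k$. In Section 4 we apply this to the quotient of $u$ by a convex function of linear growth. It follows that polyhedra of dimension less than $d-k$ in a lower level set can be moved off the unstable set and also out to infinity. This is the main step. Section 5 derives product structures from it, and Section 6 constructs $h$. Section 7 treats inequality constraints and parameters.

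Kojima [13] characterized strongly stable stationary solutions, under linear independence of the active gradients, by the local nonsingularity of a piecewise differentiable map. He showed that local minimality is preserved along connected families of such solutions. Local normal forms at nondegenerate points are given by Kuiper [14] and by Jongen, Jonker and Twilt [11]. King [12] studied the local topological type of isolated critical points. For minima the global picture is understood: injectivity of the gradient leads to convexity (Ball [2]), and Grüne, Sontag and Wirth [7] obtain global normal forms for Lyapunov functions. Functions with uniformly nonsingular Hessians, which satisfy Condition 1.1, are studied by Su, Zhang and Zhao [20].

The closest result for saddle points that we know is due to Guerra and Tione [8]. They proved Šverák's conjecture on the constancy of the Hessian index by showing that critical groups are locally constant where the gradient is injective. We use their argument in Lemma 3.1. Critical groups record only homology, whereas (1-1) also requires control of fundamental groups at infinity and near a degenerate solution. Section 4 provides that control. Its use of an index bound follows the idea of Andreotti and Frankel [1].

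## 2. PRELIMINARIES.

A critical point of a $C^1$ function on a manifold is *regular* if, in a $C^2$ chart, the gradient has a nonsingular derivative at that point. Its index is the number of negative eigenvalues of this derivative. The normal bundle $NX=\{(x,\nu):x\in X,\ \nu\perp T_xX\}$ is a $C^1$ manifold of dimension $n$.

**Lemma 2.1.** Let $v$ be $C^{1,1}$ on an open set $G\subset R^n$.

(a) For almost every $c$, all critical points of $v-c^Tx$ on $X\cap G$ are regular.

(b) Let $a$ be a regular critical point of $v|X$ of index $j$. An arbitrarily small change of $v|X$ in an arbitrarily small neighborhood of $a$, creating no critical point, makes it equal to $v(a)+Q_j$ in a $C^2$ chart about $a$.

*Proof.* The map $(x,\nu)\mapsto\nabla v(x)+\nu$ is locally Lipschitz on $NX$ over $G$. By Rademacher's theorem and the area formula, it has a nonsingular derivative at every preimage of almost every $c$. This gives (a).

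For (b), write $v=q+e$ in a chart centered at $a$, where $q$ is the Taylor polynomial of degree two. Then $e(\xi)=o(\|\xi\|^2)$ and $\nabla e(\xi)=o(\|\xi\|)$. Let $\chi$ be a cutoff function equal to 1 near 0. For small $\varepsilon$, the function $q+(1-\chi(\xi/\varepsilon))e$ has no new critical point. A linear change of chart finishes the proof. Q.E.D.

The critical groups of a $C^1$ function $v$ at an isolated critical point $a$ are

$$C_j(v,a)=H_j(\{v\le v(a)\},\{v\le v(a)\}\setminus\{a\};\mathbb Q).$$

**Lemma 2.2.** (a) Critical groups are constant along a $C^1$-continuous path of functions, each having exactly one critical point in a fixed open set, if that point varies continuously.

(b) At a regular critical point of index $j$, they are $\mathbb Q$ in degree $j$ and zero otherwise.

(c) They vanish in degrees above the dimension of the manifold. Those of $v(x)+w(x')$ are the graded tensor product of those of $v$ and $w$.

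*Proof.* See Chapter I of Chang [3] and Section 4 of [8].

A manifold $M$ is an *open collar* if it is homeomorphic to $\partial M\times[0,\infty)$.

**Lemma 2.3.** Let $M$ be a connected orientable $p$-manifold with compact nonempty boundary, smooth if $p\ne4$. If $p\le2$, assume $H_*(M,\partial M;\mathbb Z)=0$. If $p\ge3$, assume:

(2-1) The inclusion $\partial M\to M$ is a homotopy equivalence.

(2-2) $M$ has one end. Every connected neighborhood $E$ of the end contains another one, $E'$, such that the image of $\pi_1(E')$ in $\pi_1(E)$ maps isomorphically onto $\pi_1(M)$.

(2-3) If $p=3$, then $\partial M$ is a sphere. If $p=4$, then $\pi_1(M)$ is trivial or infinite cyclic.

Then $M$ is an open collar, and smoothly so if $p\neq4$.

*Proof.* For $p\le2$, use the classification of curves and surfaces. For $p=3$, cap off the boundary with a ball. The result is $R^3$ by Edwards [5] and Perelman's solution of the Poincaré conjecture [16], and the ball is standard. For $p=4$ and $p\ge5$, these are the open collar theorems of Guilbault [9] and Siebenmann [18], respectively. Q.E.D.

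**Lemma 2.4.** Let $A$ have the homotopy type of a finite connected complex. Suppose that $H^1(A;\mathbb Z)=\mathbb Z$ and that $H^i(A;\mathcal L)=0$ for all $i\ge2$ and all local coefficient systems $\mathcal L$. Then $A$ is homotopy equivalent to a circle.

*Proof.* The group $H^2(\pi_1A;\mathcal L)$ injects into $H^2(A;\mathcal L)$. Hence $\pi_1A$ has cohomological dimension at most one, and it is free by Stallings [19]. Its rank is one. The resulting map $A\to S^1$ is an isomorphism on $\pi_1$ and on cohomology with all local coefficients, so it is a homotopy equivalence. Q.E.D.

**Lemma 2.5.** (a) A compact orientable 3-manifold homotopy equivalent to a circle is a solid torus.

(b) Suppose a knot in a solid torus generates its fundamental group, and a nontrivial Dehn surgery on the knot gives a solid torus. Then the knot is isotopic to the core.

*Proof.* Part (a) follows from the Poincaré conjecture and Chapter 5 of Hempel [10]. In (b), the knot is a closed braid by Theorem 1.1 of Gabai [6], and its winding number shows that it has one strand. Q.E.D.

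## 3. THE INDEX UNDER CONVEX PERTURBATIONS.

We assume Condition 1.1 in Sections 3–6, and normalize $x(0)=0$ and $u(0)=0$. Level and sublevel sets are taken in $X$. The symbol $\operatorname{grad}$ denotes the gradient along $X$. Put

$$V(c)=u(x(c))-c^Tx(c).$$

**Lemma 3.1.** The manifold $X$ is contractible, and $x(\cdot)$ is continuous. The sets $\{\|\operatorname{grad}u\|\le\tau\}$ are compact and shrink to $\{0\}$ as $\tau\to0$. There is an integer $k$ such that, for every $c$, the critical groups of $u-c^Tx$ at $x(c)$ are $\mathbb Q$ in degree $k$ and zero otherwise.

*Proof.* The map $(x,\nu)\mapsto\nabla u(x)+\nu$ is a continuous bijection from $NX$ to $R^n$. By invariance of domain it is a homeomorphism, which proves the first sentence. The second follows from $\{\|\operatorname{grad}u\|\le\tau\}=x(B_\tau)$. The last follows from Lemmas 2.1(a) and 2.2(a),(b). Q.E.D.

Note that $-u$ satisfies Condition 1.1 with index $d-k$.

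A *trajectory* is a maximal integral curve of $\operatorname{grad}u/\|\operatorname{grad}u\|^2$, parametrized by the value of $u$. Its speed is bounded outside each neighborhood of 0, with a bound independent of the trajectory. This has three consequences.

(3-1) A trajectory is defined at all levels, at exactly the negative levels, or at exactly the positive levels. In the last two cases it tends to 0 at level 0, and we call it *unstable* or *stable*, respectively.

(3-2) The points at a bounded set of levels, on trajectories meeting a given bounded set, form a bounded set.

(3-3) For each $r>0$ there is a $\delta>0$ such that a trajectory meeting $B_\delta$ lies in $B_r$ at all its levels in $[-\delta,\delta]$.

For (3-3), observe that crossing $B_r\setminus B_{r/2}$ changes $u$ by at least a fixed positive amount.

Let

$$Y=\{u=-1\},\qquad Z=\{u=0\}\setminus\{0\},$$

and let $S\subset Y$ be the compact set of points on unstable trajectories. The manifold $Y$ is orientable. Following trajectories defines a continuous projection

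$$\pi:\{u\le0\}\setminus\{0\}\to Y.$$

For an open neighborhood $U$ of $S$ in $Y$, let $O(U)$ be the complement in $X$ of the trajectories through $Y\setminus U$. By (3-2), it is an open neighborhood of 0. By (3-3),

(3-4) the sets $O(U)\cap\{|u|<\delta\}$ form a neighborhood basis of 0.

In particular, $\pi$ maps $Z$ homeomorphically onto $Y\setminus S$. Under this map, approaching 0 corresponds to approaching $S$, and going to infinity corresponds to going to infinity.

Next take a ball $B_r$ on which $|u|<1$, and a cutoff function $\chi$ supported in its interior and equal to 1 near 0. For small $c$, the only critical point of

$$u-\chi\cdot(c^Tx+V(c))$$

is $x(c)$, with value 0. For almost every such $c$ it is regular, of index $k$. Apply Lemma 2.1(b), and change the metric near this point so that it is Euclidean in the resulting chart. We call the function $\tilde u$, with this metric, a *modification of $u$ in $B_r$*. For $c$ small enough it has the same level sets at $\pm1$ as $u$. The facts about trajectories hold for it too.

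The product $\|y\|\|z\|$ is constant on the trajectories of $Q_k$. For small $\varepsilon$, the set $\{|Q_k|\le\varepsilon,\ \|y\|\|z\|\le\varepsilon\}$ lies in the chart. Continuing the chart along trajectories gives an embedding

$$h_0:\{\|y\|\|z\|\le\varepsilon\}\to X,\qquad \tilde u\circ h_0=Q_k. \tag{3-5}$$

Its image meets $Y$ in a tube $T_0\cong S^{k-1}\times D^{d-k}$. The core $\Sigma\cong S^{k-1}$ consists of the points on unstable trajectories of $\tilde u$.

**Lemma 3.2.** If $X\cap B_r\subset O(U)$, then $O(U)$ is homotopy equivalent, relative to $U$, to $U$ with the unstable $k$-cell of $\tilde u$ attached along $\Sigma$. In particular, $X\simeq Y\cup_\Sigma e^k$.

*Proof.* The complement of $O(U)$ consists of trajectories which miss $B_r$. Hence $O(U)$ is invariant for $\tilde u$ as well. The usual deformation across a nondegenerate critical level (Section 3 of Milnor [15]) takes place along trajectories or inside the chart, so it stays in $O(U)$. Q.E.D.

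Consequently $Y$ is not contractible, and it is empty if $k=0$.

**Lemma 3.3.** The function $V$ is $C^1$, and $\nabla V(c)=-x(c)$.

*Proof.* After a linear perturbation and a translation, it suffices to show $V(c)=o(\|c\|)$. Fix a small $r$, take $\chi$ as above with $0\le\chi\le1$, and put $u_c=u-\chi c^Tx$. For small $c$, its only critical point is $x(c)$, with value $V(c)$. Moreover, $|u_c-u|\le r\|c\|$, and both functions have the same sublevel set $A\simeq Y$ at $-1$.

For either function, a sublevel set above its critical value is a deformation retract of $X$, hence contractible. A sublevel set between $-1$ and its critical value retracts onto $A$. If the two critical values differed by more than $r\|c\|$, a set of the second kind would contain one of the first kind. Then $A$ would be a retract of a contractible set, which is impossible. Thus $|V(c)|\le r\|c\|$. Q.E.D.

**Theorem 3.4.** Let $\phi$ be smooth near $a\in X$, with positive definite $n\times n$ Hessian at $a$. If $a$ is a regular critical point of $(u+\phi)|X$, its index is at most $k$.

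*Proof.* Let $j$ be this index. Replace $\phi$ by its Taylor polynomial, translate $a$ to 0, and absorb the affine part in $u$. Then $\phi=\frac12x^TDx$ with $D$ positive definite, and $x(0)=0$. Define

$$w(c)=V(c)-\tfrac12c^TD^{-1}c.$$

If $\nabla w(c)=0$, then $c=-Dx(c)$, so $x(c)$ is critical for $u+\phi$. Hence 0 is an isolated critical point of $w$. On $X\times R^n$ consider

$$W_t(x,c)=u(x)-tc^Tx-V(tc)+w(c),\qquad0\le t\le1.$$

By Lemma 3.3, the critical points of $W_t$ are given by $x=x(tc)$ and $\nabla w(c)=0$. Thus $(0,0)$ is isolated, uniformly in $t$. Now

$$W_1=u+\phi-\tfrac12(c+Dx)^TD^{-1}(c+Dx)$$

has a regular critical point of index $j+n$ there. On the other hand, $W_0$ is $u(x)+w(c)$ up to a constant, so its critical groups vanish above degree $k+n$. Lemma 2.2 gives $j\le k$. Q.E.D.

## 4. MOVING POLYHEDRA IN A LEVEL SET.

Call a closed ball $B\subset R^n$, with center $b$ and radius $\rho$, *admissible* if $0\in\operatorname{int}B$ and $\partial B$ is transverse to $Z$. There are arbitrarily small and arbitrarily large admissible balls. Indeed, $(x,\nu)\mapsto x+\nu$ is locally Lipschitz on the normal bundle of $Z$ in $R^n$, which is a Lipschitz $n$-manifold. By the area formula, almost every $b$ has countably many preimages. For such $b$, only countably many radii fail transversality.

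To an admissible ball we associate

$$\psi(x)=\sqrt{\|x-b\|^2+\rho^2}-\sqrt2\,\rho .$$

This function vanishes on $\partial B$ and is positive outside $B$. Its Hessian is positive definite, and $\|\nabla\psi\|<1$.

In this section, $(P,P_0)$ is a compact polyhedral pair with $\dim P\le d-k-1$.

**Lemma 4.1.** Let $B$ be admissible and $\tau>0$. Suppose that $O=O(U)$ contains $X\cap B$ and $\{\|\operatorname{grad}u\|\le\tau\}$. Let $g:P\to O\setminus B$ be continuous, with $g(P_0)\subset Z$ and

$$-\tau\,\psi(g)<u(g)\le0 .$$

Then $g$ is homotopic relative to $P_0$, within $(O\cap\{u\le0\})\setminus B$, to a map into $Z$.

*Proof.* Put $v=u/\psi$ on $X\setminus B$, and let $E=\{-\tau\le v\le0\}$. We have

$$\psi\operatorname{grad}v=\operatorname{grad}u-v\operatorname{grad}\psi. \tag{4-1}$$

Let $K$ be the set of critical points of $v$ in $E$. By (4-1), it lies in $\{\|\operatorname{grad}u\|\le\tau\}$ and misses $Z$. A limit point of $K$ on $\partial B$ would lie in $Z$ and contradict transversality. Hence $K$ is a compact subset of $O\cap\{v<0\}$.

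Choose a cutoff function $\chi$, equal to 1 near $K$, with compact support in $O\cap\{v<0\}$. Set $\tilde v=v-\chi c^Tx$. For small $c$, all critical points of $\tilde v$ in $E$ lie where $\chi$ is identically 1. For almost every such $c$, they are regular and finite in number. Near one of them, with critical value $-t$,

$$\tilde v+t=\frac{u+\phi}{\psi},\qquad \phi=(t-c^Tx)\psi .$$

The numbers $t$ have a positive lower bound independent of small $c$. Thus $\phi$ has positive definite Hessian at that point when $c$ is small enough. The numerator vanishes there together with its gradient along $X$, so its Hessian on $X$ is a positive multiple of that of $\tilde v$. By Theorem 3.4, the index is at most $k$.

Make $\tilde v$ quadratic near these points by Lemma 2.1(b). We take all changes so small that

$$2\sup|\tilde v-v|<\tau+\min_Pv(g). \tag{4-2}$$

There is a locally Lipschitz vector field $\xi$ on $E$ with the following properties:

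(i) $d\tilde v(\xi)>0$ except at the critical points, near which $\xi$ is the gradient in the quadratic chart;

(ii) $d\psi(\xi)=0$ near $\partial B$;

(iii) $\xi=\operatorname{grad}u$ outside a compact subset of $O$.

To see this, note that $E$ approaches $\partial B$ only along $Z\cap\partial B$. Near that set, take the component of $\operatorname{grad}u$ orthogonal to $\operatorname{grad}\psi$. Where $\|\operatorname{grad}u\|>\tau$, and off the support of $\chi$, the field $\operatorname{grad}u$ satisfies (i) by (4-1). Elsewhere use a gradient of $\tilde v$, and combine these fields by a partition of unity.

Follow $\xi$ from a point of $E$ near $g(P)$, stopping on $Z$. By (4-2), the curve stays in $\{v>-\tau\}$. By (ii), it stays away from $\partial B$. By (iii), it stays in $O$, and by (3-2) it is bounded. Therefore it either reaches $Z$ transversally in finite time or converges to a critical point.

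The points of the first kind form a relatively open set containing $Z$. Those of the second kind lie in a countable union of Lipschitz images of discs of dimension at most $k$. Since $\dim P+k<d$, general position gives a small homotopy of $g$, fixed near $g^{-1}(Z)$, after which $g$ misses the points of the second kind. (In a chart, make the map piecewise linear; almost every translation then avoids those images.) Following $\xi$ until it reaches $Z$ completes the homotopy. Q.E.D.

**Theorem 4.2.** (a) For every open neighborhood $U$ of $S$ in $Y$, every map $(P,P_0)\to(U,U\setminus S)$ is homotopic in $U$, relative to $P_0$, to a map into $U\setminus S$.

(b) For every compact $C\subset Y$ there is a compact $C'\supset C$ such that every map $(P,P_0)\to(Y,Y\setminus C')$ is homotopic, relative to $P_0$, to a map into $Y\setminus C$.

*Proof.* (a) Choose $\tau$ with $\{\|\operatorname{grad}u\|\le\tau\}\subset O(U)$. Choose $r$ such that $X\cap B_r\subset O(U)$ and $|u(x)|\le\tau\|x\|/2$ on $X\cap B_r$. By (3-4), there are $U'\subset U$ and $\delta>0$ with $O(U')\cap\{|u|\le\delta\}\subset B_r$.

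Let $g$ be the given map. Take a closed polyhedral neighborhood $P'$ of $g^{-1}(S)$, disjoint from $P_0$, with $g(P')\subset U'$. Let $P_0'$ be its frontier, and let $\theta:P'\to[0,1]$ be continuous and vanish exactly on $P'_0$. Define $\hat g(p)$ to be the point at level $-\delta\theta(p)$ on the trajectory through $g(p)$.

The map $\hat g$ sends $P'$ into $B_r\setminus\{0\}$ and $P_0'$ into $Z$. For a sufficiently small admissible ball we have $\psi(\hat g)>\|\hat g\|/2$, so Lemma 4.1 applies. Project the resulting homotopy by $\pi$, and keep $g$ fixed outside $P'$.

(b) By (3-2), some admissible ball $B$ contains $Z\cap\pi^{-1}(C)$. Let $C'$ be the closure of the set of points of $Y$ whose trajectories meet $B$. It is compact and contains $S$ and $C$.

Given $g$, choose a continuous $\theta:P\to[0,1]$ which is 0 on $P_0$ and 1 on $g^{-1}(C')$. Take $\mu>\max_{X\cap B}|u|$, and let $\hat g(p)$ be the point at level $-\mu\theta(p)$ on the trajectory through $g(p)$. Then $\hat g$ misses $B$. Lemma 4.1, with $U=Y$ and $\tau$ large, deforms $\hat g$ into $Z\setminus B$. Project this homotopy by $\pi$. Q.E.D.

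## 5. PRODUCT STRUCTURES ON THE LEVEL SET.

In this section we assume Condition 1.2 and $1\le k\le d-k$. We write $\check H$ for Čech cohomology.

For tame data we use two consequences of the triviality, triangulation and Sard theorems for definable maps (see [4]).

(5-1) For large $R$, the set $Y\cap B_R$ is a compact manifold with boundary, and $Y\setminus\operatorname{int}B_R$ is an open collar.

(5-2) For small $r$, the set $Z\cap B_r$ is an open collar with compact boundary. The sets $A_r=\{u<0\}\cap B_r$ have finite homotopy type, and their inclusions are homotopy equivalences.

**Theorem 5.1.** (a) The inclusion $\Sigma\to Y$ is a homotopy equivalence.

(b) The restriction $H^*(Y;\mathcal L)\to\check H^*(S;\mathcal L)$ is an isomorphism for every local system $\mathcal L$ on $Y$.

(c) For each component $Y_1$ of $Y$, the set $S\cap Y_1$ is nonempty and connected. Each connected open neighborhood $U$ of this set contains another one, $U'$, such that the image of $\pi_1(U')$ in $\pi_1(U)$ maps isomorphically onto $\pi_1(Y_1)$.

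*Proof.* Every $U\supset S$ contains a $U'\supset S$ for which the inclusion $O(U')\to O(U)$ is null-homotopic. Indeed, by (3-4), a suitable $O(U')$ deforms along trajectories into a contractible neighborhood of 0 in $O(U)$.

By Lemma 3.2, the inclusion $(O(U),U)\to(X,Y)$ is an isomorphism on cohomology. Pass to the direct limit over $U$ in the exact sequences of these pairs. This gives (b) for constant coefficients, and hence the first assertion of (c). Since $Y\cup_\Sigma e^k$ is contractible, $\Sigma\to Y$ is an isomorphism on homology.

Suppose $k\ne2$. Attaching a $k$-cell is then injective on the fundamental group of each component. Hence the components of $Y$ are simply connected, which proves (a) and (b). For the same reason, $\pi_1(U)\to\pi_1(O(U))$ is injective at every base point. Thus $\pi_1(U')\to\pi_1(U)$ is trivial, which proves (c).

Suppose $k=2$, so that the data are tame. Take $C=Y\cap B_R$ with $R$ large, and enlarge the set $C'$ of Theorem 4.2(b) to $Y\cap B_{R'}$. That theorem shows that

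$$H_j(Y,Y\setminus C';\mathcal L)\to H_j(Y,Y\setminus C;\mathcal L)$$

is zero for $j\le d-3$. By duality in the $(d-1)$-manifold $Y$, the restriction $H^i(C';\mathcal L)\to H^i(C;\mathcal L)$ is zero for $i\ge2$. Both sets are deformation retracts of $Y$, so $H^i(Y;\mathcal L)=0$ for $i\ge2$. Lemma 2.4 gives $Y\simeq S^1$, and (a) follows.

By (3-4), the systems $\{A_r\}$ and $\{O(U)\cap\{-\delta<u<0\}\}$ are cofinal in each other. The projection $\pi$ maps each set of the second system to $U$ by a homotopy equivalence. Hence, for small $r$, any local system $\mathcal L$ on $A_r$, and small $U$,

$$H^i(A_r;\mathcal L)\cong\check H^i(S;\mathcal L)\cong H_{d-1-i}(U,U\setminus S;\mathcal L).$$

The last group vanishes for $i\ge2$ by Theorem 4.2(a). Also, $\pi:A_r\to Y$ is an isomorphism on integral cohomology. Thus $A_r\simeq S^1$ by Lemma 2.4, and this map is a homotopy equivalence. Cofinality now gives (b) and (c). Q.E.D.

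**Theorem 5.2.** Any compact subset of $Y$ lies in the interior of a compact $(d-1)$-dimensional submanifold $T$, with $S\cup T_0\subset\operatorname{int}T$, such that

$$T\setminus\operatorname{int}T_0\cong\partial T_0\times[0,1]$$

and both $Y\setminus\operatorname{int}T$ and $T\setminus S$ are open collars.

*Proof.* Suppose first that $(d,k)\ne(4,2)$. Then either $d-k\ge3$ or $\dim Y\le2$. Identify $Y$, along trajectories, with a level $\{\tilde u=-\varepsilon\}$ on which $T_0$ lies in the quadratic chart. This gives a $C^1$ structure, and hence a smooth structure, for which $T_0$ is a submanifold. We argue on each component separately.

Put $M=Y\setminus\operatorname{int}T_0$. Excision and Theorem 5.1(a) give $H_*(M,\partial M;\mathcal L)=0$ for local systems on $Y$. If $\dim Y\le2$, Lemma 2.3 applies.

If $d-k\ge3$, general position gives $\pi_1(\partial M)\cong\pi_1(M)\cong\pi_1(Y)$, and (2-1) follows from Whitehead's theorem. Theorem 4.2(b) now applies to paths and to discs. Thus $M$ has one end, and its connected neighborhoods of infinity carry all of $\pi_1(Y)$. Moreover, a sufficiently distant loop which contracts in $Y$ contracts outside any prescribed compact set. This is (2-2). Condition (2-3) holds because $\partial M=S^{k-1}\times S^{d-k-1}$.

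Therefore $M$ is an open collar. Let $T$ be the union of $T_0$ and a sufficiently long compact part of this collar, and put $M'=T\setminus S$. Duality and Theorem 5.1(b) give

$$H_j(M',\partial M';\mathcal L)\cong H_c^{d-1-j}(M';\mathcal L)\cong\check H^{d-1-j}(T,S;\mathcal L)=0 .$$

Again this suffices if $\dim Y\le2$. If $d-k\ge3$, Theorem 4.2(a) gives $\pi_1(U\setminus S)\cong\pi_1(U)$ for every open $U\supset S$, and shows that removing $S$ disconnects no component. Taking $U=\operatorname{int}T$ proves (2-1) for $M'$. Taking $U$ small and using Theorem 5.1(c) proves (2-2). Hence $M'$ is an open collar.

Now let $(d,k)=(4,2)$. The data are tame, and Theorem 5.1 applies to both $u$ and $-u$. Let $T=Y\cap B_R$ with $R$ large, and let $T'=S\cup\pi(Z\cap B_r)$ with $r$ small. By (5-2), $T'\setminus S$ is an open collar. Shortening this collar gives a neighborhood basis of $S$ whose members are deformation retracts of $T'$. By the last paragraph of the preceding proof, $T'\to Y$ is a homotopy equivalence. Thus $T$ and $T'$ are solid tori by Lemma 2.5(a), and the core of $T'$ generates $\pi_1(T)$.

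Trajectories carry $T\setminus\operatorname{int}T'$ to the region between two compact submanifolds $T'_+\subset T_+$ of $Y_+=\{u=1\}$. By the same reasoning, these are solid tori whose inclusions in $Y_+$ are homotopy equivalences.

The space $X\setminus\{0\}$ has the homology of $S^3$. Cover it by the union of the trajectories meeting $Y$ and the union of those meeting $Y_+$. The Mayer–Vietoris sequence gives

$$H_1(Z)\cong H_1(Y)\oplus H_1(Y_+).$$

By excision, $H_1(\partial T')\cong H_1(Y\setminus S)\cong H_1(Z)$. The meridian of $T'$ is therefore nonzero in $H_1(Y_+)$, so it is not the meridian of $T'_+$. Hence $T_+$ arises from $T$ by nontrivial surgery on the core of $T'$. By Lemma 2.5(b), $T\setminus\operatorname{int}T'$ is a product, so $T\setminus S$ is an open collar.

The same surgery argument for $\tilde u$, with $T_0$ in place of $T'$, shows that $T\setminus\operatorname{int}T_0$ is a product. Q.E.D.

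## 6. MAIN RESULTS.

Suppose that $Z$ is identified with $L\times(0,\infty)$, with $L$ compact, so that $s\to0$ corresponds to approaching 0 and $s\to\infty$ to going to infinity. Define $\sigma=s$ on the trajectory through $(l,s)$, and $\sigma=0$ on the rest of $X$. By (3-2) and (3-4), the function

$$\omega=\max\{\sigma,|u|\}$$

is continuous and proper, and vanishes only at 0. Put $\Gamma=\{\omega=1\}$.

**Lemma 6.1.** There is a homeomorphism $\Phi:\Gamma\times(0,\infty)\to X\setminus\{0\}$ such that

$$u(\Phi(\gamma,r))=r\,u(\gamma),\qquad\omega(\Phi(\gamma,r))=r .$$

*Proof.* Let $\kappa_r:[0,1]\to[0,r]$ be the homeomorphism which is the identity on $[0,\frac12\min\{r,1\}]$ and affine on the remaining interval.

If $\gamma$ lies on the trajectory through $(l,s)$, let $\Phi(\gamma,r)$ be the point at level $r\,u(\gamma)$ on the trajectory through $(l,\kappa_r(s))$. If $\sigma(\gamma)=0$, take the point at that level on the trajectory through $\gamma$.

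Near points of the second kind, $\Phi$ simply moves along trajectories between nonzero levels of the same sign. Hence $\Phi$ is continuous. It maps $\Gamma\times\{r\}$ bijectively onto $\{\omega=r\}$. Being a proper continuous bijection, it is a homeomorphism. Q.E.D.

**Theorem 6.2.** Assume Conditions 1.1 and 1.2.

(a) There is a homeomorphism $h:R^d\to X$ satisfying (1-1).

(b) If also $X$ and $u$ are $C^\infty$, the critical point $x(0)$ is nondegenerate and $d\ne5$, then $h$ can be chosen to be a $C^\infty$ diffeomorphism.

*Proof.* Replacing $u$ by $-u$ if necessary, assume $k\le d-k$. If $k=0$, the sets $Y$, $Z$, $T$ and $T_0$ below are empty, and Section 5 is not needed.

We first treat a modification $\tilde u$ in $B_r$. The embedding $h_0$ of (3-5) maps a tube in $\{Q_k=-1\}$ onto $T_0$. The exteriors of both tubes are open collars, the second by Theorem 5.2. Hence this map extends to a homeomorphism $\{Q_k=-1\}\to Y$. By uniqueness of collars, we may arrange that it agrees near the tube with the map induced by the chart.

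Extend it along trajectories, preserving levels, to $\{y\ne0\}$. This extension agrees with $h_0$ on their common domain. Every trajectory of $\tilde u$ either meets $Y$ or is stable. The two maps therefore combine to give a bijection $\tilde h:R^d\to X$ with $\tilde u\circ\tilde h=Q_k$. It is a local homeomorphism on each of the open sets $\{y\neq0\}$ and $\{\|y\|\|z\|<\varepsilon\}$, hence a homeomorphism.

Under the assumptions of (b), the classical Morse lemma allows $\tilde u=u$, with only the metric changed. The trajectories are then smooth. The collar $Y\setminus\operatorname{int}T_0$ is a smooth product by Lemma 2.3 or, when $d=4$, by uniqueness of smooth structures in dimension three. The construction then gives a diffeomorphism, which proves (b).

To finish (a), choose $T$ in Theorem 5.2 so that its interior contains every point of $Y$ whose trajectory meets $B_r$. The trajectories through $Y\setminus\operatorname{int}T$ are common to $u$ and $\tilde u$. Both $Y\setminus S$ and $Y\setminus\Sigma$ are homeomorphic to $\partial T\times(0,\infty)$, with $\partial T$ at parameter 1. Thus Lemma 6.1 applies to both functions.

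The set $\Gamma$ is the same for both. It consists of $T$, the trajectory segments from $\partial T$ up to level 1, and the points at level 1 which are not reached from $Y\setminus T$. Moreover, $u=\tilde u$ on $\Gamma$.

Let $\Phi$ and $\tilde\Phi$ be the two maps given by Lemma 6.1. Then $\Phi\circ\tilde\Phi^{-1}$ extends over the critical points to a homeomorphism $\Psi$ of $X$ with $u\circ\Psi=\tilde u$. Take $h=\Psi\circ\tilde h$. Q.E.D.

The excluded case disappears after two variables are added.

**Corollary 6.3.** Assume Condition 1.1 and $\min\{k,d-k\}=2$. Then a homeomorphism of $R^{d+2}$ onto $X\times R^2$ transforms $u(x)-s^2+t^2$ into $u(x(0))+Q_{k+1}$.

*Proof.* The new function satisfies Condition 1.1, and the smaller of its index and coindex is three. Q.E.D.

**Corollary 6.4.** Let $u$ be $C^\infty$ on $R^d$, where $d\ne5$. Suppose that the eigenvalues of its Hessians are bounded away from zero, that $k$ of them are negative, and that Condition 1.2 holds. Then a diffeomorphism of $R^d$ transforms $u$ into a constant plus $Q_k$.

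*Proof.* By Hadamard's theorem, $\nabla u$ is bijective. Apply Theorem 6.2(b). Q.E.D.

## 7. AN APPLICATION TO PROGRAMS WITH INEQUALITY CONSTRAINTS.

Let $f_0,\dots,f_m$ be $C^2$ functions on $R^n$. For $(c,e)\in R^{n+m}$, consider

$$
\begin{array}{lll}
\text{P}(c,e)\quad&\text{minimize}&f_0(x)-c^Tx\\
&\text{subject to}&f_i(x)+e_i=0\quad(1\le i\le\ell),\\
&&f_i(x)+e_i\le0\quad(\ell<i\le m).
\end{array}
$$

Write $f=(f_1,\dots,f_m)$. For $y\in R^m$, let $\bar y$ be obtained by replacing $y_i$ with $\max\{y_i,0\}$ for each $i>\ell$. Kojima's map is

$$F(x,y)=\Big(\nabla f_0(x)+\sum_i\bar y_i\nabla f_i(x),\ \ y-\bar y-f(x)\Big).$$

The solutions of $F(x,y)=(c,e)$ correspond bijectively to the Kuhn–Tucker pairs of P$(c,e)$.

Rockafellar's augmented Lagrangian [17] is the $C^{1,1}$ function

$$\Lambda(x,y)=f_0(x)+\tfrac12\big\|\overline{y+f(x)}\big\|^2-\tfrac12\|y\|^2 .$$

Differentiation gives

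$$\big(\nabla_x\Lambda(x,y),\,-\nabla_y\Lambda(x,y)\big)=F(x,y+f(x)). \tag{7-1}$$

Call a Kuhn–Tucker pair *nondegenerate* if the active gradients are independent, strict complementarity holds, and the Hessian of the Lagrangian is nonsingular on the tangent space of the active constraints. Its *stationary index* is the number of negative eigenvalues on that space.

**Theorem 7.1.** Suppose that $F$ is bijective. Then all nondegenerate Kuhn–Tucker pairs of the programs P$(c,e)$ have the same stationary index $s$. If $\min\{m+s,n-s\}\ne2$, or if $(f_0,f)$ is tame, a homeomorphism of $R^{n+m}$ transforms $\Lambda$ into a constant plus $Q_{m+s}$.

*Proof.* By (7-1), $\Lambda$ satisfies Condition 1.1 on $R^{n+m}$. Off the null set where $y_i+f_i(x)=0$ for some $i>\ell$, its Hessian is, after reordering,

$$\begin{pmatrix}H+AA^T&A&0\\A^T&0&0\\0&0&-I\end{pmatrix}.$$

Here $H$ is the Hessian of the Lagrangian of the corresponding program P$(c,e)$, and the columns of $A$ are its active gradients. By the inertia formula for bordered matrices, this matrix is nonsingular exactly at nondegenerate pairs, and its index there is $m$ plus the stationary index. Such pairs exist by Lemma 2.1(a), since $\nabla\Lambda$ maps null sets to null sets. Lemma 3.1 and Theorem 6.2(a) complete the proof. Q.E.D.

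**Corollary 7.2.** Suppose that every stationary solution of every P$(c,e)$ has independent active gradients and is strongly stable in the sense of [13]. Suppose also that the Kuhn–Tucker pairs remain bounded for bounded $(c,e)$. Then $F$ is bijective, so Theorem 7.1 applies.

*Proof.* By Corollary 4.3 and Lemma 2.2 of [13], $F$ is locally one-to-one. It is also proper. Hence it is a covering map of $R^{n+m}$, and so it is bijective. Q.E.D.

**Corollary 7.3.** Let the data and their first derivatives depend continuously on $(x,t)$, where $t$ ranges over a connected subset of $R^q$. Suppose that each $F_t$ is bijective. Then $s$ is independent of $t$. Consequently, if $\min\{m+s,n-s\}\ne2$ or the data are tame for each $t$, all the functions $\Lambda_t$ have the same global normal form, up to additive constants.

*Proof.* The unique zero of $F_t$ has local degree $\pm1$, so it varies continuously with $t$. Apply Lemma 2.2(a) to $\Lambda_t$, and then Theorem 7.1. Q.E.D.

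## 8. CONCLUDING REMARKS.

Two cases remain unsettled. The first is $\min\{k,d-k\}=2$ for data which are not tame. For $k=2$, Lemma 3.2 and Theorem 4.2 still show that $\pi_1(Y)$ is normally generated by one element and that $Y$ has no homology above degree one, with any local coefficients. These properties alone do not make the group cyclic. They are shared by the mapping telescope of the map $a\mapsto a$, $b\mapsto aba^{-1}b^{-1}$ on a wedge of two circles. We do not know whether such a level set can occur under Condition 1.1.

The second is the smooth statement for $d=5$. There the level sets are four-dimensional, and the open collar theorem supplies only a homeomorphism.
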